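# The Width Needed to Approximate a Ball with Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safran and Shamir showed that, under a specially constructed heavy-tailed distribution, 2-layer networks need exponential width to approximate the indicator of a ball in $\mathbb R^d$ to squared error $O(d^{-4})$. We determine the tradeoff between width and accuracy under ordinary distributions, with no restriction on the weights. For every isotropic log-concave product distribution, such as the Gaussian or the uniform distribution on a cube, a centered ball holding half of the mass requires width $\binom{d+\lceil\epsilon^{-2}\rceil}{d}^{\Theta(1)}$ at error $\epsilon$. Exponential width thus becomes necessary exactly at error $\Theta(d^{-1/2})$. For symmetric i.i.d. coordinates and $d^{-1/2}\ll\epsilon\ll1$, the width is $(d\epsilon^2)^{(1+o(1))/(2\pi^3\epsilon^2)}$, whatever the coordinate distribution. We also give a lower bound for ellipsoids under every isotropic log-concave distribution.

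## 1 Introduction

Deciding whether a point lies in a Euclidean ball is among the simplest tasks for which depth provably helps. A 3-layer network can add up the squared coordinates and compare the sum with a threshold. In contrast, Safran and Shamir (2017, Thm. 1) proved that for every ball or ellipsoid there is a distribution under which 2-layer networks of width $e^{cd}$ have squared error $\Omega(d^{-4})$.

The target in that theorem is natural, but the distribution is heavy-tailed and was designed for the Fourier argument of Eldan and Shamir (2016). The accuracy $d^{-4}$ is a by-product of a reduction. This leaves open how hard a ball is under the distributions one usually works with, and at what accuracy the hardness begins.

We answer these questions for balls whose probability is bounded away from $0$ and $1$. Our lower bounds allow arbitrary weights and a different activation function at each neuron.

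- For every isotropic log-concave product distribution and every small $\epsilon$, the optimal width is $\binom{d+\lceil\epsilon^{-2}\rceil}{d}^{\Theta(1)}$ (Thms. 1 and 2). This improves $d^{-4}$ to $d^{-1/2}$, which is optimal for each of these distributions.
- For symmetric i.i.d. coordinates and $d^{-1/2}\ll\epsilon\ll1$, we find the logarithm of the optimal width up to a factor $1+o(1)$ (Thm. 3). The answer does not depend on the coordinate distribution, and no activation has a better exponent than the ReLU.
- Without independence the rate can change. Nevertheless, under every isotropic log-concave distribution, a ball of radius $O(\sqrt d)$ forces error $\tilde\Omega(d^{-7/2})$ at width $e^{O(d)}$. A corresponding bound holds for ellipsoids (Thm. 4).

### Related Work

The closest work on ball indicators is by Safran and Lee (2022). With unrestricted weights, they also use a heavy-tailed distribution and accuracy $d^{-4}$. For a particular compactly supported distribution, they build on Daniely (2017) to show that, for some ball, the width *or the weights* must be exponential in $\min\{d,\epsilon^{-1/2}\}$. Separations at constant accuracy are known for other, specially constructed targets (Safran, Reichman and Valiant, 2025; Safran, 2026).

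Several papers compare ridge approximation of radial functions with polynomial approximation. Konovalov, Leviatan and Maiorov (2008) do so on a ball in fixed dimension. Bortolotto, Ganacim and Oliveira (2026) do so under the Gaussian, assuming a norm bound on each neuron. Zhu and Ren (2027) report that a research note, which we have not seen, removes that assumption. Our lower bounds may overlap with this line of work for centered balls under the Gaussian. Its arguments rely on rotation invariance, which the other product distributions lack.

Zhu and Ren (2027) prove an exponential separation on a cube, with unrestricted weights, for an oscillating target. They compare the trace and the Frobenius norm of a low-rank matrix of derivatives, and expand a product over blocks of coordinates. We use both ideas, and Lemma 3 is their test adapted to general differential operators. Rank arguments of this kind go back to Nisan and Wigderson (1996). The test of Zhu and Ren gains a fixed factor per block. Our main technical contribution is a pair of tests whose gain depends on a frequency parameter in the way tight bounds require (Lemmas 4 and 5).

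Width exponents resembling ours are known for the *worst case over Lipschitz functions* (Hsu et al., 2021, for random features; Zhu and Ren, 2027). Like our upper bound, theirs truncate tensor product expansions. Those results do not determine the width for a given target such as a ball.

## 2 Preliminaries

Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripts such as $C_\eta$ indicate dependence on a parameter.

**Neural networks.** A 2-layer ReLU network of width $N$ is a function $\sum_{j\le N}v_j[\langle\mathbf w_j,\mathbf x\rangle+b_j]_+$. Our lower bounds hold for the larger class $\mathcal R_N$ of *ridge sums*
$$g(\mathbf x)=\sum_{j=1}^Nh_j(\langle\mathbf w_j,\mathbf x\rangle),$$
where the $h_j:\mathbb R\to\mathbb R$ are arbitrary locally bounded Borel functions.

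**Approximation error.** For a random input $X$, write $\|g\|_{L_2}^2=\mathbb E|g(X)|^2$. The error of $g$ on a target $f$ is $\|f-g\|_{L_2}^2$. Let $R(\epsilon)$ be the least $N$ for which some $g\in\mathcal R_N$ has error at most $\epsilon$. Let $W(\epsilon)$ be the least width of a 2-layer ReLU network with error at most $\epsilon$. Thus $R(\epsilon)\le W(\epsilon)$. A set is *balanced* if its probability lies in $[1/4,3/4]$.

**Log-concave distributions.** A distribution is *isotropic* if it has mean zero and identity covariance. Products and marginals of log-concave functions are log-concave. We use the following facts from Lovász and Vempala (2007, Sec. 5). The last inequality in (F2) is due to Fradelizi (1997).

- **(F1)** An isotropic log-concave density on $\mathbb R$ is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$. It satisfies $\Pr(|X|>u)\le e^{1-u}$.
- **(F2)** An isotropic log-concave density $\gamma$ on $\mathbb R^d$ satisfies $\gamma(\mathbf v)\ge2^{-d}\gamma(\mathbf 0)\ge(2e)^{-d}\sup\gamma$ whenever $\|\mathbf v\|\le1/9$.

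Let $\mathfrak h_d$ be the largest number such that, under every isotropic log-concave distribution on $\mathbb R^d$, a Borel set of probability $q$ has Minkowski boundary measure at least $\mathfrak h_d\min\{q,1-q\}$. Then $c/\sqrt{\log d}\le\mathfrak h_d\le C$ (Klartag, 2023). The recent proof of the Kannan–Lovász–Simonovits conjecture gives $\mathfrak h_d\ge c$ (see Bizeul, Klartag and Lehec, 2026), but we do not need it.

## 3 Indicators of Balls; Product Distributions

Throughout this section, $X$ has independent log-concave coordinates of mean $0$ and variance $1$. We set
$$f(\mathbf x)=\mathbb 1\{\|\mathbf x-\mathbf z\|\le r\},\qquad D=\binom{d+\lceil\epsilon^{-2}\rceil}{d}.$$

**Theorem 1 (Inapproximability).** *There are universal constants $c,d_0,\epsilon_0>0$ such that the following holds. If $d\ge d_0$, $\|\mathbf z\|\le\sqrt d$ and the ball is balanced, then $R(\epsilon)\ge D^c$ for all $0<\epsilon\le\epsilon_0$.*

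The class $\mathcal R_N$ is invariant under affine changes of variables. Hence, for every ellipsoid, width $e^{cd}$ has error $\Omega(d^{-1/2})$ under a suitable Gaussian, and also under the uniform distribution on a suitable parallelepiped. This strengthens the theorem of Safran and Shamir.

ReLU networks match the lower bound for each of these distributions and at each accuracy.

**Theorem 2 (Approximability).** *Under the hypotheses of Thm. 1, $W(\epsilon)\le D^C$ for a universal constant $C$.*

Together, the two theorems give the following tradeoffs.

| Width | Best error |
|---|---|
| $d^k$, for $1\le k\le\sqrt d$ | $\Theta(k^{-1/2})$ |
| $e^{\Theta(d)}$ | $\Theta(d^{-1/2})$ |

At the accuracy $d^{-4}$ considered by Safran and Shamir, the optimal width is $d^{\Theta(d)}$. By comparison, $\|X-\mathbf z\|^2$ has density $O(d^{-1/2})$ (Lemma 1), so their 3-layer construction attains error $\epsilon$ with width $\mathrm{poly}(d,1/\epsilon)$.

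For symmetric i.i.d. coordinates we can also identify the constant in the exponent. Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (The exact exponent).** *Fix $\tau\in\mathbb R$ and an even log-concave density of variance $1$, and let the coordinates of $X$ be i.i.d. with this density. Let $\mathbf z=\mathbf 0$, and choose $r=r_d$ so that $\Pr(\|X\|\le r)\to\Phi(\tau)$. If $\epsilon\to0$ and $d\epsilon^2\to\infty$, then both $\log R(\epsilon)$ and $\log W(\epsilon)$ equal*
$$(1+o(1))\,\frac{e^{-\tau^2}}{2\pi^3\epsilon^2}\,\log(d\epsilon^2).$$

The proofs appear in Sec. 5. To see the idea, take $\mathbf z=\mathbf 0$ and view $f$ as a step function of $S=\|X\|^2$. If $p$ is the density of $S$, the frequencies of this step above $\Lambda$ carry energy about $p(r^2)/(\pi\Lambda)$. A good approximation must therefore correlate with a *chirp* $e^{i\lambda S}$ at some frequency $\lambda$ of order $1/(\epsilon\sqrt d)$.

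For small $\lambda$, most of the energy of the chirp lies in interactions among about $\mu=\lambda^2\operatorname{Var}S$ coordinates. We show that each such coordinate reduces the correlation with a ridge sum by a factor $O(\lambda)$, while $N$ neurons can recover only a factor of about $\sqrt N$. This forces $N\gtrsim\lambda^{-2\mu}$. Conversely, discarding the higher interactions leaves a function with Fourier $L_1$ norm about $\lambda^{-\mu}$, which can be approximated by sampling about $\lambda^{-2\mu}$ neurons.

## 4 Indicators of Ellipsoids; Log-Concave Distributions

Thm. 1 fails without independence. Let $X$ be uniform on the centered ball of radius $\sqrt{d+2}$, which is isotropic and has $\operatorname{Var}\|X\|^2\le4$. For $\|\mathbf z\|=\sqrt d$ and $r^2=2d$, the target is $\mathbb 1\{2\langle\mathbf z,X\rangle\ge\|X\|^2-d\}$. Conditioning on $\|X\|$ shows that it differs from a halfspace with probability $O(d^{-1/2})$. Two ReLU neurons therefore attain error $O(d^{-1/2})$.

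An inverse polynomial lower bound does survive for every isotropic log-concave distribution.

**Theorem 4 (Inapproximability without independence).** *Let $X$ be isotropic and log-concave in $\mathbb R^d$, with $d\ge80$. Let $A$ be a $d\times d$ matrix with singular values in $[1,a]$, and suppose that $f(\mathbf x)=\mathbb 1\{\|A\mathbf x+\mathbf b\|\le r\}$ is the indicator of a balanced ellipsoid. Then every $g\in\mathcal R_N$ satisfies*
$$\|f-g\|_{L_2}^2\ \ge\ \frac{c\,\mathfrak h_d}{a\,r\,d^3}\,(Nr^2)^{-40/d}.$$

For a ball of radius $O(\sqrt d)$, error $d^{-4}$ thus requires width $d^{\Omega(d)}$ under every such distribution. The proof places a mixture of small product distributions underneath the given one. We do not expect the power of $d$ in Thm. 4 to be optimal.

## 5 Proofs

Write $S=\|X-\mathbf z\|^2$, and let $p$ be its density. In lower bounds we may assume $\|g\|_{L_2}<\infty$. Define
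$$\delta_g(\lambda)=\frac{|\mathbb E[g(X)e^{i\lambda S}]|}{\|g\|_{L_2}},$$
with $\delta_g=0$ if $\|g\|_{L_2}=0$.

A *bump* is an even, compactly supported $C^1$ probability density $\kappa$ that is nonincreasing on $[0,\infty)$ and has $\int(\kappa')^2/\kappa<\infty$. We write $\kappa^{\otimes k}$ for the product density on $\mathbb R^k$. The *standard bump* is
$$\kappa_*(x)=\tfrac{15}{16}[1-x^2]_+^2.$$
It is log-concave and has variance $1/7$. By (F1), every isotropic log-concave density on $\mathbb R$ is at least $1/144$ times the bump $9\kappa_*(9x)$.

### 5.1 Some Technical Tools

Call $S$ *$(K,\sigma)$-regular* if $p\le K/\sigma$, $p$ is $K/\sigma^2$-Lipschitz, and $p(r^2)\ge1/(K\sigma)$.

**Lemma 1.** *Suppose the ball is balanced. Then $S$ is $(K,\sigma)$-regular, with $K$ universal, in each of the following cases.*

*(a) $X$ and $\mathbf z$ are as in Thm. 1, and $\sigma=\sqrt d$.*

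*(b) $X\sim\kappa_*^{\otimes d}$, and $\sigma=\|\mathbf z\|\ge2\sqrt d$.*

*Proof.* We first bound $p$ and its Lipschitz constant.

(a) Fix $j$, and let $w(x)=e^{i\lambda(x-z_j)^2+i\theta}$, with $\theta$ chosen so that $a=\mathbb Ew(X_j)\ge0$. Then $\mathbb E|w(X_j)-1|^2=2(1-a)$. Since $w(x+h)w(x-h)\overline{w(x)}^2=e^{2i\lambda h^2}$,
$$|e^{2i\lambda h^2}-1|\le|w(x+h)-1|+|w(x-h)-1|+2|w(x)-1|.$$
Take $h=\min\{1/18,|\lambda|^{-1/2}\}$, square, and integrate over $|x|\le1/18$. By (F1), this gives $1-a\ge c\min\{1,\lambda^2\}$.

The density of $X_j$ has total variation at most $2$, so van der Corput's second derivative estimate gives $a\le C|\lambda|^{-1/2}$. The two bounds imply $a\le(1+c\lambda^2)^{-1/4}$, and hence
$$|\mathbb Ee^{i\lambda S}|\le(1+c\lambda^2)^{-d/4}.\tag{1}$$
Fourier inversion yields $p\le C/\sqrt d$ and $|p'|\le C/d$.

(b) Let $\partial$ denote differentiation in the direction $\mathbf z/\|\mathbf z\|$. Put $\gamma=\kappa_*^{\otimes d}$ and $q=\partial\|\mathbf x-\mathbf z\|^2$. On the support of $\gamma$ we have $|q|\ge\sigma$ and $\partial q=2$. The variables $(\kappa_*'/\kappa_*)(X_j)$ are independent and centered, with variance $10$. Therefore
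$$\int|\partial\gamma|\le\sqrt{10},\qquad\int|\partial^2\gamma|\le20+\int|\kappa_*''|.$$
For a smooth test function $H$, integration by parts gives
$$|\mathbb EH'(S)|\le\|H\|_\infty\int|\partial(\gamma/q)|\le\frac{C\|H\|_\infty}{\sigma},$$
$$|\mathbb EH''(S)|\le\|H\|_\infty\int\big|\partial\big(q^{-1}\partial(\gamma/q)\big)\big|\le\frac{C\|H\|_\infty}{\sigma^2}.$$
Thus $p$ and $p'$ have total variation at most $C/\sigma$ and $C/\sigma^2$, which gives both bounds.

It remains to bound $p(r^2)$ from below. In both cases, $s^2:=\operatorname{Var}S\le C(d+\|\mathbf z\|^2)\le C\sigma^2$. The function $F(u)=\Pr(S\le u)$ is log-concave, because $\{(\mathbf x,u):\|\mathbf x-\mathbf z\|^2\le u\}$ is convex. By balance and Chebyshev's inequality, $|r^2-\mathbb ES|\le2s$ and $F(r^2+6s)\ge15/16$. Hence $p(r^2)/F(r^2)\ge\log(5/4)/(6s)$. ∎

The next lemma turns a bound on $\delta_g$ into a lower bound on the error, with a sharp constant.

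**Lemma 2.** *For every $\eta\in(0,1)$ and $K\ge1$ there is $L\ge2$ with the following property. Suppose $S$ is $(K,\sigma)$-regular, $\Lambda\ge L/\sigma$, and $g$ is a real function with*
$$\delta_g(\lambda)\le\frac1{L\Lambda\sigma}\qquad\text{for all }\lambda\in[\Lambda,L\Lambda].$$
*Then $\|f-g\|_{L_2}^2\ge(1-\eta)\,p(r^2)/(\pi\Lambda)$.*

*Proof.* Choose a smooth $\omega:\mathbb R\to[0,1]$, compactly supported in $(1,\infty)$, with $I:=\int\omega(\lambda)\lambda^{-2}d\lambda\ge1-\eta/2$. The Schwartz function
$$\psi(u)=\frac1\pi\int\omega(\lambda)\frac{\sin\lambda u}{\lambda}\,d\lambda$$
satisfies $\int_0^\infty\psi=I/\pi$ and, by Plancherel's identity, $\int_{\mathbb R}\psi^2\le I/\pi$.

Take $L\ge K$ with $\operatorname{supp}\omega\subset[1,L]$. Put $T=\psi(\Lambda(r^2-S))$ and $B=p(r^2)/(\pi\Lambda)\le1$. Regularity gives
$$\mathbb E[fT]=B\,(I+O(1/L)),\qquad\mathbb ET^2\le B\,(I+O(1/L)),$$
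where the implied constants depend only on $\eta$ and $K$.

We may assume $\|f-g\|_{L_2}\le1$, so that $\|g\|_{L_2}\le2$. The hypothesis on $\delta_g$ then gives $|\mathbb E[gT]|\le B\cdot O(1/L)$. By Cauchy–Schwarz,
$$\|f-g\|_{L_2}^2\ge\frac{(\mathbb E[(f-g)T])^2}{\mathbb ET^2}\ge B\,(I-O(1/L)).$$
Taking $L$ large proves the lemma. ∎

We bound $\delta_g$ by writing test functions as traces.

**Definition 1.** Fix a bump $\kappa$. A function $\psi\in L_2(\kappa^{\otimes b})$ has a *representation of order $q$ and cost $\beta$* if there are

- constant-coefficient differential operators $\mathcal L_1,\dots,\mathcal L_n$ of order at most $q$,
- compactly supported integrable functions $\varphi_1,\dots,\varphi_n$, and
- functions $u_{jl}\in L_2(\kappa^{\otimes b})$ with $\mathcal L_j\varphi_l=u_{jl}\,\kappa^{\otimes b}$ as distributions on $\mathbb R^b$,

such that, for all complex matrices $B$,
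$$\sum_ju_{jj}=\psi,\qquad\Big\|\sum_{j,l}B_{jl}u_{jl}\Big\|_{L_2}\le\beta\|B\|_F.$$

Every $\psi$ has a *trivial* representation of order $0$ and cost $\|\psi\|_{L_2}$: take $n=1$, $\mathcal L_1=\mathrm{id}$ and $\varphi_1=\psi\kappa^{\otimes b}$.

**Lemma 3** (after Zhu and Ren, 2027, Sec. 2.2). *Let $X\sim\kappa^{\otimes k}$, and partition the coordinates into blocks. Suppose that $\psi_t$ depends on block $t$ and has a representation of order $q_t$ and cost $\beta_t$. Put $q=\sum_tq_t$. Then, for all $g\in\mathcal R_N$ and $\mathbf v\in\mathbb R^k$,*
$$\Big|\mathbb E\Big[g(X)e^{i\langle\mathbf v,X\rangle}\prod_t\psi_t\Big]\Big|\le\sqrt{N(q+1)}\,\Big(\prod_t\beta_t\Big)\|g\|_{L_2}.$$

*Proof.* Operator norms between Hilbert spaces multiply under tensor products. Tensoring the representations therefore gives a representation of $\prod_t\psi_t$ of order $q$ and cost $\beta=\prod_t\beta_t$. For this representation, define the matrix
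$$G_{jl}=\int g(\mathbf x)e^{i\langle\mathbf v,\mathbf x\rangle}\,\mathcal L_j\varphi_l(\mathbf x)\,d\mathbf x.$$
Its trace is the expectation to be bounded. By duality, $\|G\|_F\le\beta\|g\|_{L_2}$.

Consider a single term $h(\langle\mathbf w,\mathbf x\rangle)$ of $g$, with $h$ smooth. After integration by parts, its contribution to $G_{jl}$ has the form
$$\sum_{s=0}^q\alpha_{js}\int h^{(s)}(\langle\mathbf w,\mathbf x\rangle)e^{i\langle\mathbf v,\mathbf x\rangle}\varphi_l(\mathbf x)\,d\mathbf x,$$
where $\alpha_{js}$ does not depend on $l$. This matrix has rank at most $q+1$.

For general $h$, take smooth functions converging to $h$ locally in $L_2$. Each $\mathcal L_j\varphi_l$ is square integrable and compactly supported, so the matrices converge and the rank bound persists. Hence $\operatorname{rank}G\le N(q+1)$. The lemma follows from $|\operatorname{tr}G|\le\sqrt{\operatorname{rank}G}\,\|G\|_F$. ∎

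### 5.2 Correlation of Ridge Sums with Chirps

Write $\xi(x)=e^{i\lambda x^2}$. Up to a constant of modulus one, $e^{i\lambda S}$ equals $e^{i\langle\mathbf v,X\rangle}\prod_j\xi(X_j)$ with $\mathbf v=-2\lambda\mathbf z$. Both this form and membership in $\mathcal R_N$ are preserved when some coordinates are fixed.

**Lemma 4 (Low frequencies).** *Let $\kappa$ be a bump, let $\nu$ be the variance of $x^2$ under $\kappa$, and let $\alpha\in(0,1]$ and $\eta\in(0,1)$. There is $C_0=C_0(\kappa,\alpha,\eta)$ such that the following holds. Suppose that $X$ has independent coordinates with densities at least $\alpha\kappa$, and that $C_0/\sqrt d\le\lambda\le1/C_0$. Then, for all $\mathbf z$ and all $g\in\mathcal R_N$,*
$$\delta_g(\lambda)\le e^{-\mu/C_0}+\sqrt N\,\lambda^{(1-\eta)\mu},\qquad\text{where }\mu=\alpha\nu\lambda^2d.$$

*Proof.* Let $a=\int\xi\kappa$.

*Step 1: one block.* We claim that for every block size $b$, the function
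$$\psi=\prod_{l=1}^b\xi(x_l)-a^b$$
has a representation of order $1$ and cost $C_\kappa\lambda$.

Define $U(x)=\int_{-\infty}^x(\xi-a)\kappa$. The integrand is even and has integral zero, so $U$ is an odd, compactly supported $C^1$ function. On the support of $\kappa$ we have $|\xi-a|\le C_\kappa\lambda$. Since $\kappa$ is nondecreasing on $(-\infty,0]$, it follows that $|U|\le C_\kappa\lambda\kappa$ there, and by symmetry everywhere. Take
$$\mathcal L_j=\partial_j,\qquad\varphi_l=U(x_l)\prod_{s<l}\xi(x_s)\kappa(x_s)\prod_{s>l}a\kappa(x_s).$$
The diagonal functions are
$$u_{ll}=a^{b-l}(\xi(x_l)-a)\prod_{s<l}\xi(x_s).$$
Their sum telescopes to $\psi$. They are pairwise orthogonal, as one sees by integrating out the variable of larger index.

For $j\ne l$, the function $u_{jl}$ is odd in $x_j$ and in $x_l$, and even in the remaining variables. It is therefore orthogonal to every other entry except possibly $u_{lj}$. Finally,
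$$|u_{jl}|\le C_\kappa\lambda\big(1+|\kappa'/\kappa|(x_j)\big),$$
so every entry has $L_2$ norm at most $C_\kappa\lambda$. The cost is at most $\sqrt2\max_{j,l}\|u_{jl}\|_{L_2}$, which proves the claim.

*Step 2: many blocks.* Suppose the input has density $\kappa^{\otimes k}$. Form $M=\lfloor k/b\rfloor$ blocks of size $b$, and give the chirp on any leftover coordinates its trivial representation. Write the chirp on each full block as $a^b+\psi$, and expand the product into $2^M$ terms.

These terms are orthogonal, since $\psi$ has mean zero. Also $\|\psi\|_{L_2}^2=1-|a|^{2b}$. Hence the terms with fewer than $y$ factors $\psi$ have total squared norm $\Pr(Y<y)$, where $Y\sim\mathrm{Bin}(M,1-|a|^{2b})$. Apply Cauchy–Schwarz to their sum, and Lemma 3 to each of the other terms. When $C_\kappa\lambda\le1$, we obtain
$$\delta_g(\lambda)\le\Pr(Y<y)^{1/2}+\sqrt N\,4^M(C_\kappa\lambda)^y.\tag{2}$$

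*Step 3: general coordinates.* Generate each $X_j$ by drawing it from $\kappa$ with probability $\alpha$, and from the residual density otherwise. Let $\theta=\eta/5$ and $k=\lceil(1-\theta)\alpha d\rceil$. The event that fewer than $k$ coordinates are drawn from $\kappa$ has probability at most $e^{-\theta^2\alpha d/2}$. By Cauchy–Schwarz, it contributes at most $e^{-\theta^2\alpha d/4}$ to $\delta_g(\lambda)$.

Outside this event, condition on which coordinates were drawn from $\kappa$, and on the values of all coordinates except the first $k$ of those. We can then apply (2) and average, because the conditional $L_2$ norm of $g$ has expectation at most $\|g\|_{L_2}$.

Choose $b=\lceil\theta/(\nu\lambda^2)\rceil$ and $y=(1-4\theta)\mu$. We have $|a|^2=1-\nu\lambda^2+O_\kappa(\lambda^4)$. So, as $C_0\to\infty$, uniformly over the permitted $\lambda$ and $d$,
$$M=(1+o(1))\frac{(1-\theta)\mu}{\theta},\qquad1-|a|^{2b}=1-e^{-\theta}+o(1).$$
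For large $C_0$ this gives $M\le\mu/\theta$ and $\mathbb EY\ge(1-3\theta)\mu$. Chernoff's bound yields $\Pr(Y<y)\le e^{-c\theta^2\mu}$. Since $\lambda\le1/C_0$, we also have $4^MC_\kappa^y\le\lambda^{-\theta\mu}$. Thus the second term in (2) is at most $\sqrt N\lambda^{(1-\eta)\mu}$.

Finally, $\alpha\nu C_0^2\le\mu\le d$ for large $C_0$. The two exponentially small terms therefore sum to at most $e^{-\mu/C_0}$. ∎

**Lemma 5 (High frequencies).** *There is a universal $\lambda_1\ge2$ such that the following hold for all $\lambda\ge\lambda_1$, all $\mathbf z$ and all $g\in\mathcal R_N$.*

*(a) If $X\sim\kappa_*^{\otimes k}$ with $k\ge2$, then $\delta_g(\lambda)\le\sqrt N\lambda^{-k/40}$.*

*(b) If $X$ is as in Thm. 1, then $\delta_g(\lambda)\le e^{-cd}+\sqrt N\lambda^{-cd}$.*

*Proof.* (a) Let $n=\lfloor\lambda^{1/9}\rfloor$. We construct a univariate function close to $\xi$ that has a representation of order $n$ and cost $C/\sqrt n$.

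*The polynomials.* For $x=\cos\theta$, define two vectors of $2n$ polynomials in $x$:
$$P=\Big(\cos s\theta,\ \frac{\sin s\theta}{\sin\theta}\Big)_{s=1}^n,\qquad Q=\frac1n\big(\cos s\theta,\ \sin\theta\sin s\theta\big)_{s=1}^n.$$
Then $\sum_jP_jQ_j=1$, $\deg P_j\le n$ and $\deg Q_l\le n+1$. On $[-1,1]$ we have $|P_j|\le n$, $|Q_l|\le1$ and $\kappa_*\|P\|^2\le n$. Orthogonality of the cosines, and of the sines, on $[0,\pi]$ gives $\int_{-1}^1\|BQ\|^2dx\le\pi\|B\|_F^2/n^2$. Consequently,
$$\int|P^\top BQ|^2\kappa_*\,dx\le\frac\pi n\|B\|_F^2.\tag{3}$$

*The operators.* The function $\xi^{(s)}/\xi$ is a polynomial of degree exactly $s$. Hence there is a polynomial $T_j$ of degree at most $n$ with $T_j(\partial)\xi=P_j\xi$. Put $\mathcal L_j=T_j(\partial)$. Differentiating $T_j(\partial)\xi=P_j\xi$ and using $\xi'=2i\lambda x\xi$ shows that $T_j'(\partial)\xi=(2i\lambda)^{-1}P_j'\xi$. Iterating this identity and applying the Leibniz rule gives
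$$\mathcal L_j(\xi h)=\xi\sum_{s=0}^n\frac{P_j^{(s)}h^{(s)}}{s!\,(2i\lambda)^s}\qquad\text{for }h\in C^n.\tag{4}$$

*The test functions.* Let $\chi$ be the indicator of $\{|x|\le1-\frac3{2n}\}$ convolved with $n+1$ centered uniform densities of half-width $\frac1{2n(n+1)}$. Then $\chi\in C^n$ takes values in $[0,1]$, equals $1$ for $|x|\le1-2/n$, and vanishes for $|x|\ge1-1/n$. It satisfies $|\chi^{(s)}|\le(4n^2)^s$ for $s\le n$.

Take $\varphi_l=\xi h_l$, where $h_l=\chi\kappa_*Q_l$. Markov's inequality for polynomials gives, on $[-1,1]$,
$$|P_j^{(s)}|\le n^{2s+1},\qquad|h_l^{(s)}|\le(Cn^2)^s.$$
Moreover, $\kappa_*\ge c/n^2$ on the support of $\chi$. Therefore (4) yields
$$u_{jl}=\xi\,(\chi P_jQ_l+E_{jl}),\qquad|E_{jl}|\le Cn^3\sum_{s\ge1}\Big(\frac{Cn^4}\lambda\Big)^s\le\frac C{n^2}.$$
At every point, the $2n\times2n$ matrix $E$ has trace and Frobenius norm $O(1/n)$. By (3), the function $\psi=\sum_ju_{jj}$ has a representation of order $n$ and cost $C/\sqrt n$. Furthermore,
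$$\|\xi-\psi\|_{L_2}\le\|1-\chi\|_{L_2}+C/n\le C/\sqrt n.$$

*Conclusion.* Write $\xi=\psi+(\xi-\psi)$ in every coordinate and expand the product, using the trivial representation for $\xi-\psi$. By Lemma 3 and the bound $nk+1\le(2\sqrt n)^k$,
$$\delta_g(\lambda)\le\sqrt{N(nk+1)}\,(C/\sqrt n)^k\le\sqrt N\,(Cn^{-1/4})^k.$$
Since $n^{-1/4}=O(\lambda^{-1/36})$, this is at most $\sqrt N\lambda^{-k/40}$ for large $\lambda_1$.

(b) Condition as in Step 3 of Lemma 4, with the bump $9\kappa_*(9x)$, $\alpha=1/144$ and $k=\lceil d/288\rceil$. After rescaling, part (a) applies at frequency $\lambda/81$. Enlarging $\lambda_1$ gives the claim. ∎

### 5.3 Proof of Thm. 4

*A dominated mixture.* Let $\gamma$ be the density of $X$, and put $s=1/(40d)$. For $\|\mathbf v\|\le1/9$, log-concavity and (F2) give
$$\gamma((1-s)\mathbf y+s\mathbf v)\ge(2e)^{-1/40}\gamma(\mathbf y).$$
Hence the density of $(1-s)X+s\mathbf v$ is at most
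$$(1-s)^{-d}(2e)^{1/40}\gamma\le1.1\,\gamma.\tag{5}$$
Let $Y\sim\kappa_*^{\otimes d}$ be independent of $X$, and define $X'=(1-s)X+sA^{-1}Y/(9\sqrt d)$. By (5),
$$\mathbb E(f(X')-g(X'))^2\le1.1\,\|f-g\|_{L_2}^2.\tag{6}$$
We have $AX'+\mathbf b=Z+tY$, where $Z=(1-s)AX+\mathbf b$ and $t=1/(360d^{3/2})$.

*The mass near the boundary.* Let $F(u)=\Pr(\|Z\|\le u)$. Balance and (5) with $\mathbf v=\mathbf 0$ give $F(r)\in[0.175,0.825]$. Since $\|Z\|$ is an $a$-Lipschitz function of $X$, we have $F'\ge(\mathfrak h_d/a)\min\{F,1-F\}$ almost everywhere. Thus the event
$$\mathcal E=\{r\le\|Z\|\le r+t/20\}$$
has probability at least $c\,\mathfrak h_dt/a$.

*The error near the boundary.* Fix a value of $X$ for which $\mathcal E$ holds. As a function of $Y$, $g(X')$ belongs to $\mathcal R_N$, and $f(X')$ is the indicator of the ball with center $\mathbf z=-Z/t$ and radius $\rho=r/t$.

The original ellipsoid lies in a slab of width $2r$, so balance and (F1) give $r\ge1/8$. Hence $\sigma:=\|\mathbf z\|\ge45d^{3/2}$. The new ball is described by
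$$\langle\mathbf z/\sigma,Y\rangle\ge\frac{\sigma^2-\rho^2+\|Y\|^2}{2\sigma}.$$
The right side always lies in $[0,1/16]$. The left side is symmetric and, by (F1), has density at most $\sqrt7$. The new ball is therefore balanced, and Lemma 1(b) applies.

Take $L$ from Lemma 2 with $\eta=1/2$, and set $\Lambda=\max\{L,\lambda_1\}(N\sigma^2)^{40/d}$. Since $d\ge80$,
$$\Lambda^{d/40-1}\ge\Lambda^{d/80}\ge L\sqrt N\sigma.$$
Lemma 5(a) thus verifies the hypothesis of Lemma 2. Using $\sigma\le2r/t$ and $t^{-80/d}\le C$, the conditional error is at least
$$\frac c{\Lambda\sigma}\ge\frac{ct}r(Nr^2)^{-40/d}.$$
Multiplying by $\Pr(\mathcal E)$ and using (6) proves the theorem. ∎

### 5.4 Proof of Thm. 1

Put $m=\lceil\epsilon^{-2}\rceil$. We use the standard estimates
$$\log D\le m\log\big(e(1+d/m)\big),\qquad\log D\le d\log\big(e(1+m/d)\big).\tag{7}$$
Let $g\in\mathcal R_N$ have error at most $\epsilon$. Take $K$ from Lemma 1(a), and $L$ from Lemma 2 with $\eta=1/2$. Set $\Lambda_*=1/(4\pi K\epsilon\sqrt d)$. For any $\Lambda\in[L/\sqrt d,\Lambda_*]$, the conclusion of Lemma 2 would give error at least $2\epsilon$. Hence, for each such $\Lambda$,
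$$\delta_g(\lambda)>\frac1{L\Lambda\sqrt d}\qquad\text{for some }\lambda\in[\Lambda,L\Lambda].\tag{8}$$

*Case 1: $\Lambda_*\le\lambda_1$.* Take $C_0$ from Lemma 4 for the bump $9\kappa_*(9x)$, with $\alpha=1/144$ and $\eta=1/2$. Let $\Lambda=c_1\Lambda_*$, where the universal constant $c_1$ is small enough that $L\Lambda\le\min\{1/4,1/C_0\}$.

The quantity $H=\Lambda\sqrt d$ is a fixed multiple of $1/\epsilon$. It therefore exceeds any required constant once $\epsilon_0$ is small. Lemma 4 and (8) give
$$\frac1{LH}\le e^{-cH^2}+\sqrt N(L\Lambda)^{cH^2}.$$
It follows, using (7), that
$$\log N\ge cH^2\log\frac1{L\Lambda}\ge c\,\epsilon^{-2}\log(2+d\epsilon^2)\ge c\log D.$$

*Case 2: $\Lambda_*>\lambda_1$ and $\epsilon\ge d^{-8}$.* Apply (8) with $\Lambda=\Lambda_*$, together with Lemma 5(b). For large $d$, the term $e^{-cd}$ is less than half of the right side of (8). Thus
$$\sqrt N\ge\frac{\Lambda_*^{cd}}{2L\Lambda_*\sqrt d}.$$
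Since $\Lambda_*\ge2$ and $m/d\le C\Lambda_*^2$, we get $\log N\ge cd\log\Lambda_*\ge c\log D$.

*Case 3: $\epsilon<d^{-8}$.* Balance and Markov's inequality give $r^2\le8d$. By Thm. 4,
$$\epsilon\ge cd^{-4}N^{-40/d}\ge c\sqrt\epsilon\,N^{-40/d}.$$
Hence $\log N\ge cd\log(1/\epsilon)\ge c\log D$. ∎

### 5.5 Proof of Thm. 2

For $h(\mathbf x)=\int e^{i\langle\mathbf w,\mathbf x\rangle}d\hat h(\mathbf w)$, where $\hat h$ is a complex measure, define
$$\|h\|_{\mathcal A}=\int(1+\|\mathbf w\|)^2\,d|\hat h|(\mathbf w).$$
This norm is submultiplicative. The next lemma is Maurey's sampling argument, as used by Barron (1993).

**Lemma 6.** *For every $n\ge1$, some 2-layer ReLU network of width $n$ approximates $\operatorname{Re}h$ with error at most $C\|h\|_{\mathcal A}^2/n$.*

*Proof.* Let $Y$ be the projection of $X$ on a unit vector, and let $q(y)=\cos(wy+\theta)$. Taylor's formula gives
$$q(Y)=q(0)+q'(0)Y+\int_0^\infty\big(q''(u)[Y-u]_++q''(-u)[-Y-u]_+\big)\,du.$$
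The affine part is a sum of three neurons. By (F1), $\int_0^\infty\|[\pm Y-u]_+\|_{L_2}\,du\le C$. Thus $\operatorname{Re}h$ is an integral of weighted ReLU neurons whose $L_2$ norms integrate to some $B\le C\|h\|_{\mathcal A}$.

Sample a neuron with probability proportional to its norm, and rescale it to have norm $B$. This is an unbiased estimate of $\operatorname{Re}h$. The average of $n$ independent samples has expected error at most $B^2/n$. ∎

Let $V_j=\operatorname{Var}(X_j^2)$ and $V=\sum_jV_j$. By (F1), $c\le V_j\le C$.

**Lemma 7.** *For $0<\eta\le1/4$, an integer $M\ge1$ and $\lambda\in\mathbb R$, there is a function $h_\lambda$, continuous in $\lambda$ with respect to $\|\cdot\|_{\mathcal A}$, such that*
$$\big\|e^{i\lambda\|\mathbf x\|^2}-h_\lambda\big\|_{L_2}\le\eta^{-1}(1+\eta)^{-M}\exp\big((\eta+2\eta^2)\min\{d,\lambda^2V\}\big),$$
*and, for every $0<\rho\le1/2$,*
$$\|h_\lambda\|_{\mathcal A}\le\rho^{-M}\big(1+C_\eta\,\rho\,|\lambda|(1+|\lambda|)^3\big)^d.$$

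*Proof.* Let $T=T(\eta)$ be large. Take a smooth nonnegative partition of unity $1=\sum_{n\ge1}\chi_n$ on $\mathbb R$ whose first four derivatives are uniformly bounded. Choose it so that $\chi_1$ is supported on $|x|\le T+1$, and $\chi_n$ on $T+n-2\le|x|\le T+n$ for $n\ge2$. Define
$$v_n=(\xi-1)\chi_n,\qquad u_{jn}=v_n(x_j)-\mathbb Ev_n(X_j),\qquad a_j=\mathbb E\xi(X_j).$$
Then $u_j:=\sum_nu_{jn}=\xi(x_j)-a_j$. Consider
$$\Psi(\zeta)=\prod_{j=1}^d\Big(a_j+\sum_{n\ge1}\zeta^nu_{jn}\Big)=\sum_{l\ge0}\zeta^l\Psi_l.$$
For each $\mathbf x$ this is a polynomial in $\zeta$, and $\Psi(1)=e^{i\lambda\|\mathbf x\|^2}$. Set $h_\lambda=\sum_{l\le M}\Psi_l$. It is a finite sum of products of functions that depend continuously on $\lambda$.

Put $y_j=\min\{1,|\lambda|\sqrt{V_j}\}$. Then $\|u_j\|_{L_2}\le y_j$ and $|a_j|^2=1-\|u_j\|_{L_2}^2$. For $n\ge2$, (F1) gives
$$\|u_{jn}\|_{L_2}\le Cy_j(T+n)^2e^{-(T+n)/2}.$$
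Since $1+\eta<e^{1/2}$, we can choose $T$ so that $\|\sum_{n\ge2}(\zeta^n-\zeta)u_{jn}\|_{L_2}\le\eta^2y_j$ on the circle $|\zeta|=1+\eta$. On this circle, the $j$-th factor of $\Psi(\zeta)$ has squared norm at most
$$1-\|u_j\|_{L_2}^2+\big((1+\eta)\|u_j\|_{L_2}+\eta^2y_j\big)^2\le1+(2\eta+4\eta^2)y_j^2.$$
By independence and Cauchy's formula,
$$\|\Psi_l\|_{L_2}\le(1+\eta)^{-l}\exp\Big((\eta+2\eta^2)\sum_jy_j^2\Big).$$
Summing over $l>M$ proves the first bound.

The function $v_n$ and its first four derivatives have $L_1(\mathbb R)$ norms at most $C_\eta n^4|\lambda|(1+|\lambda|)^3$. A bound of the same form therefore holds for $\|u_{jn}\|_{\mathcal A}$. The second claim now follows from
$$\|h_\lambda\|_{\mathcal A}\le\rho^{-M}\prod_j\Big(1+\sum_n\rho^n\|u_{jn}\|_{\mathcal A}\Big).\qquad∎$$

*Proof of Thm. 2.* Let $J=[s_0,s_1]$, where $s_1=r^2$ and $s_0=r^2-\sqrt d/\epsilon$. Since $|r^2-\mathbb ES|\le C\sqrt d$, Chebyshev's inequality gives $\|f-\mathbb 1_J(S)\|_{L_2}\le C\epsilon$.

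For $\Lambda>0$, let $F(s)=\int_{-\Lambda}^\Lambda\hat F(\lambda)e^{i\lambda s}d\lambda$ be the Fourier truncation of $\mathbb 1_J$. Then $\int|\hat F|\le\Lambda\sqrt d/\epsilon$. Almost everywhere,
$$\mathbb 1_J(s)-F(s)=H(\Lambda(s_1-s))-H(\Lambda(s_0-s)),\qquad H(u)=\frac1\pi\int_1^\infty\frac{\sin\lambda u}\lambda\,d\lambda.$$
Here $\int H^2=1/\pi$, and
$$\mathbb E\,H(\Lambda(s_j-S))^2=\frac1\Lambda\int H(u)^2\,p(s_j-u/\Lambda)\,du.\tag{9}$$
With $h_\lambda$ from Lemma 7, we approximate $F(S)$ by
$$h(\mathbf x)=\int_{-\Lambda}^\Lambda\hat F(\lambda)\,e^{i\lambda(\|\mathbf z\|^2-2\langle\mathbf z,\mathbf x\rangle)}\,h_\lambda(\mathbf x)\,d\lambda.\tag{10}$$

Now put $m=\lceil\epsilon^{-2}\rceil$ and choose
$$\Lambda=\frac1{\epsilon\sqrt d},\qquad\eta=\frac14,\qquad M=\big\lceil C(\min\{d,m\}+\log(1/\epsilon))\big\rceil.$$
By (9) and Lemma 1, $\|f-F(S)\|_{L_2}^2\le C\epsilon$. For a large enough constant in $M$, the first bound of Lemma 7 is at most $\epsilon^3$ whenever $|\lambda|\le\Lambda$. Thus $\|F(S)-h\|_{L_2}\le\epsilon$.

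The exponential in (10) has $\mathcal A$-norm at most $9\epsilon^{-2}$, so $\|h\|_{\mathcal A}\le9\epsilon^{-4}\sup_{|\lambda|\le\Lambda}\|h_\lambda\|_{\mathcal A}$. Noting that $D\ge m$, we bound the supremum in two cases.

- If $\Lambda\le1$, take $\rho=\Lambda/2$. The supremum is at most $(2\epsilon\sqrt d)^Me^{Cm}$. This is at most $D^C$, since $M\le Cm$, $m\le d$ and $D\ge(1+d/m)^m$.
- If $\Lambda>1$, take $\rho=1/2$. The supremum is at most $2^M(C\Lambda^4)^d$. This is at most $D^C$, since $D\ge(1+m/d)^d\ge(1+\Lambda^2)^d$.

Lemma 6 now gives a network of width $D^C$ and error $C\epsilon$. Dividing $\epsilon$ by a constant changes $\log D$ by at most a constant factor, which completes the proof. ∎

### 5.6 Proof of Thm. 3

Let $\gamma_1$ be the coordinate density, let $\sigma=\sqrt V$, and put $\phi=\Phi'$. By the central limit theorem, (1) and dominated convergence in the Fourier inversion formula,
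$$\sigma\,p(d+\sigma u)\to\phi(u)\quad\text{uniformly in }u,\qquad r^2=d+\sigma(\tau+o(1)).\tag{11}$$
Together with the bounds on $p$ and $p'$ that follow from (1), this shows that $S$ is $(K,\sigma)$-regular for a fixed $K$ and all large $d$. Define
$$m_*=\Big(\frac{\phi(\tau)}{\pi\epsilon}\Big)^2=\frac{e^{-\tau^2}}{2\pi^3\epsilon^2},$$
and fix $\eta\in(0,1/10)$. In both halves of the proof, $\Lambda$ is a fixed multiple of $\sqrt{m_*}/\sigma$. Hence
$$\Lambda\to0,\qquad\Lambda\sqrt d\to\infty,\qquad\log\Lambda^{-2}=\log(d\epsilon^2)+O(1).$$

*Lower bound.* We first find a bump $\kappa$ and a number $\alpha$ with $\gamma_1\ge\alpha\kappa$ and $\alpha\nu\ge(1-\eta)V_1$, where $\nu$ is as in Lemma 4.

Let $q_n$ be the convolution of $\sqrt{\gamma_1(|x|+1/n)}\,\mathbb 1\{|x|\le n\}$ with a smooth, even, unimodal density supported in $[-1/n,1/n]$. Then $q_n$ is smooth, even, unimodal and compactly supported. Also $q_n^2\le\gamma_1$, and $q_n^2\to\gamma_1$ almost everywhere. Put $\alpha=\int q_n^2$ and $\kappa=q_n^2/\alpha$. This is a bump, since $\int(\kappa')^2/\kappa\le4\alpha^{-1}\int(q_n')^2$. By dominated convergence, $\alpha\to1$ and $\nu\to V_1$, so a large fixed $n$ suffices.

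Let $g\in\mathcal R_N$ have error at most $\epsilon$, and set $\Lambda=(1-2\eta)\sqrt{m_*}/\sigma$. By (11), eventually $(1-\eta)p(r^2)/(\pi\Lambda)>\epsilon$. Lemma 2 therefore provides $\lambda\in[\Lambda,L\Lambda]$ with $\delta_g(\lambda)>1/(L\sqrt{m_*})$.

For this $\lambda$, Lemma 4 applies with $\mu\ge(1-\eta)(1-2\eta)^2m_*\ge(1-5\eta)m_*$. Its first term is exponentially small in $m_*$, so eventually
$$\sqrt N\,(L\Lambda)^{(1-6\eta)m_*}\ge\frac1{2L\sqrt{m_*}}.$$
Thus $\log R(\epsilon)\ge(1-6\eta-o(1))\,m_*\log(d\epsilon^2)$.

*Upper bound.* Use the construction (10) with
$$\Lambda=(1+\eta)\sqrt{m_*}/\sigma,\qquad M=\lceil(1+4\eta)\Lambda^2V\rceil.$$
By (11) and dominated convergence, the expression (9) equals $(\phi(\tau)+o(1))/(\pi\Lambda\sigma)$ at $s_1$, and is $o(1/(\Lambda\sigma))$ at $s_0$. As before, $\|f-\mathbb 1_J(S)\|_{L_2}=O(\epsilon)$. Hence
$$\|f-F(S)\|_{L_2}^2\le(1+o(1))\frac\epsilon{1+\eta}.$$

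Since $(1+4\eta)\log(1+\eta)\ge\eta+3\eta^2$ and $\int|\hat F|=O(\epsilon^{-2})$, Lemma 7 gives
$$\|F(S)-h\|_{L_2}=O(\epsilon^{-2}e^{-\eta^2m_*})=o(\sqrt\epsilon).$$
Taking $\rho=\Lambda$ in the same lemma gives $\|h\|_{\mathcal A}\le\Lambda^{-M}e^{O(m_*)}$.

Apply Lemma 6 with $n=\lceil\|h\|_{\mathcal A}^2/\epsilon^2\rceil$. For large $d$, the resulting network has error at most $\epsilon$. Therefore
$$\log W(\epsilon)\le M\log\Lambda^{-2}+O(m_*)=\big((1+4\eta)(1+\eta)^2+o(1)\big)\,m_*\log(d\epsilon^2).$$
Since $R(\epsilon)\le W(\epsilon)$ and $\eta$ can be arbitrarily small, the theorem follows. ∎
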